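# Wiring Permutation Gain Graphs: Exact Simulation, Orbit Sizes, and the Reach of the PR Box

Claude

*Autonomous unpublished manuscript*

## Abstract

A permutation gain graph on a complete bipartite graph, with an invariant root distribution of full support, defines a bipartite no-signalling box $R$. We determine which finite bipartite no-signalling boxes $P$ can be produced exactly by wiring finitely many copies of $R$. The parties have shared randomness and may query the copies in different orders. Let $g$ be the greatest common divisor of the orbit sizes of the holonomy group of $R$. Let $\iota(P)$ be the least positive mass of a signed integer no-signalling table supported inside the support of $P$. There are three cases, according to the contextual fraction $\mathrm{CF}$.

- If $\mathrm{CF}(R)=0$, only local boxes can be produced.
- If $0<\mathrm{CF}(R)<1$, the boxes produced are exactly those with $\mathrm{CF}(P)<1$.
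- If $\mathrm{CF}(R)=1$, they are exactly those for which $\iota(P)$ divides a power of $g$.

In particular, finitely many Popescu–Rohrlich boxes simulate $P$ exactly if and only if $\iota(P)$ is a power of two, which can be tested in polynomial time. The mod-$q$ boxes for all primes $q$ together simulate every finite bipartite no-signalling box exactly. The basic protocol has the two parties traverse one reversible circuit in opposite directions.

## 1 Introduction

A permutation gain graph carries a permutation of a finite state set $O$ on each edge. Katende [1] studied the empirical model obtained by transporting a root distribution $p$ along such a graph. He proved that its contextual fraction [2] is

$$\mathrm{CF}=1-p(\operatorname{Fix}H),\tag{1.1}$$

where $H$ is the holonomy group.

This formula sees only the fixed points of $H$. A transposition on two states, a three-cycle on three states, and $\operatorname{Alt}(5)$ on five states all give $\mathrm{CF}=1$. The contextual fraction is meant to measure a resource, so it is natural to ask how much more of the holonomy group matters when the model is used as one. What can be built from copies of a given model?

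On a complete bipartite graph the model is a no-signalling box shared by two parties, which we call a *transport box*. Write $R\to P$ if finitely many copies of $R$ can be wired, without communication, into exactly $P$. For every transport box $R$ and every finite bipartite no-signalling box $P$, we prove

$$
R\to P\quad\Longleftrightarrow\quad
\begin{cases}
\mathrm{CF}(P)=0,&\text{if }\mathrm{CF}(R)=0,\\
\mathrm{CF}(P)<1,&\text{if }0<\mathrm{CF}(R)<1,\\
\iota(P)\text{ divides a power of }g,&\text{if }\mathrm{CF}(R)=1.
\end{cases}\tag{1.2}
$$

Here $g$ is the greatest common divisor of the sizes of the $H$-orbits in the support of $p$, and $\iota(P)$ is the integer of Definition 2.1. Thus the holonomy group matters only through its orbit sizes. For instance, the Popescu–Rohrlich (PR) box and a transport box with holonomy $\operatorname{Sym}(8)$ on eight states simulate each other exactly.

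### 1.1 Resource-theoretic context and relation to prior work

Barrett, Linden, Massar, Pironio, Popescu, and Roberts [3] began the study of conversions between no-signalling boxes. They showed that the nonlocal extremal boxes with two inputs per party are the mod-$d$ boxes $C_d$, where $C_2$ is the PR box. They also gave exact and approximate conversions among these boxes. Barrett and Pironio [4] and Jones and Masanes [5] showed that PR boxes exactly simulate all bipartite boxes with binary outputs.

Dupuis, Gisin, Hassidim, Méthot, and Pilpel [6] found an arithmetic obstruction. Finitely many PR boxes cannot simulate $C_3$, and no finite set of boxes simulates every $C_d$. The necessity of the divisibility condition in (1.2) is a version of their denominator argument.

Two later results avoid this obstruction by relaxing the problem. Forster and Wolf [7] approximate every bipartite box by PR boxes, passing through boxes defined by permutations. Bodor, Kálmán, and Koniorczyk [8] convert between the two-input boxes $C_d$ without error, using a number of copies that is not bounded in advance. Their protocol has the parties query boxes in different orders, a possibility noted in [3], and we use the same freedom.

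To our knowledge, exact simulation with a bounded number of copies had not been characterized for general input and output sets, even when the resource is the PR box.

### 1.2 Contributions and originality

The proof of (1.2) has four parts.

1. Every bipartite box with entries in $d^{-1}\mathbb Z$, $d\ge2$, is an exact wiring of the boxes $C_q$ for the primes $q\mid d$ (Theorem 4.3). This fails if the parties must use a common fixed order (Proposition 4.5).

2. Whether a nonlocal transport box simulates $P$ depends only on the support of $P$ (Proposition 4.4).

3. Every transport box with $\mathrm{CF}=1$ simulates every bipartite box with $\iota=1$ (Theorem 5.5).

4. Every transport box with $g\ge2$ simulates $C_g$, whether or not its holonomy action has a cyclic quotient (Proposition 6.2).

We borrow additive sharing by PR boxes [9], gate-by-gate computation on shares [10], the representation of rational boxes by permutations [7], a density argument from dyadic linear programming [11], and a hat-guessing strategy [12]. The new constructions are the opposite-order evaluation of a reversible circuit and the arguments for parts 3 and 4.

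## 2 Boxes, Wirings, and the Index

All input and output sets are finite and nonempty. Alice has input $x\in X$ and Bob has input $y\in Y$.

**Definition 2.1 (Tables, boxes, and index).** A *table* is a real array $Q(a,b\mid x,y)$ such that $\sum_bQ(a,b\mid x,y)$ is independent of $y$ and $\sum_aQ(a,b\mid x,y)$ is independent of $x$. Its *mass* is $\sum_{a,b}Q(a,b\mid x,y)$, which is independent of both inputs. A *box* is a nonnegative table of mass one.

Write $Q\sqsubseteq P$ if $Q$ vanishes wherever $P$ does. The *index* $\iota(P)$ of a box $P$ is the least positive mass of a table $Q\sqsubseteq P$ with integer entries, negative entries being allowed.

The tables $Q\sqsubseteq P$ of mass one are the solutions of a rational linear system. Since $P$ is a real solution, a rational solution exists, so the index is defined. The masses of the integer tables $Q\sqsubseteq P$ form the ideal $\iota(P)\mathbb Z$.

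A box is an empirical model on the edge cover of the complete bipartite graph $K_{X,Y}$. By the linear program for the contextual fraction [2], $\mathrm{CF}(P)=0$ exactly when $P$ is a mixture of deterministic boxes. Likewise, $\mathrm{CF}(P)<1$ exactly when some deterministic box $Q$ satisfies $Q\sqsubseteq P$.

**Definition 2.2 (Wirings).** Let $R_1,\dots,R_n$ be boxes. A *strategy* for Alice specifies a decision tree and an output map $A_x$ for each input $x$. The tree queries every box exactly once. The next box and its input may depend on the outputs already received.

A transcript $a=(a_1,\dots,a_n)$, indexed by the boxes, determines a branch of the tree and hence the input $x_i(x,a)$ given to $R_i$. Alice outputs $A_x(a)$. Bob's strategy is defined in the same way. The resulting *wiring* is

$$
W(\alpha,\beta\mid x,y)=\sum_{\substack{a:\,A_x(a)=\alpha\\ b:\,B_y(b)=\beta}}\ \prod_{i=1}^nR_i\bigl(a_i,b_i\mid x_i(x,a),y_i(y,b)\bigr).\tag{2.1}
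$$

We say that $R$ *simulates* $P$, written $R\to P$, if for some $n$ the box $P$ is a convex combination of wirings of $n$ copies of $R$.

This is the model of [3, 7]. Convex combinations account for shared randomness. Simulation is transitive, since each party can run its half of one simulation as a subroutine of another.

**Proposition 2.3 (Necessary conditions).** *Let $R$ be any box, and suppose that $n$ copies of $R$ simulate $P$.*

1. *If $\mathrm{CF}(R)=0$, then $\mathrm{CF}(P)=0$.*
2. *If $\mathrm{CF}(R)<1$, then $\mathrm{CF}(P)<1$.*
3. *The index $\iota(P)$ divides $\iota(R)^n$.*

*Proof.* We first check that (2.1) sends arbitrary tables to a table whose mass is the product of their masses. Fix $y$ and $b$, so that all inputs $y_i$ are fixed. Sum the product over $a$, working from the leaves of Alice's tree to its root. Each step replaces one factor by Bob's marginal $R_i(b_i\mid y_i)$, which does not depend on $x_i$. The result is $\prod_iR_i(b_i\mid y_i)$, independently of $x$. Summing this along Bob's tree gives the product of the masses. The other marginal is symmetric.

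In particular, a wiring of deterministic boxes is a nonnegative integer table of mass one, so it is deterministic. Multilinearity of (2.1) gives (1).

Now choose a wiring that has positive weight in the simulation of $P$. Substituting any table $Q\sqsubseteq R$ for every copy of $R$ gives a table $W\sqsubseteq P$. Taking $Q$ deterministic gives (2). Taking $Q$ integral of mass $\iota(R)$ gives (3). ∎

The next lemma is the usual density argument; compare [11].

**Lemma 2.4 (From signed tables to boxes).** *Let $d\ge2$, and suppose that $\iota(P)$ divides a power of $d$. Then there is a box $Q\sqsubseteq P$ such that $d^eQ$ is integral for some $e\ge1$.*

*Proof.* There is a table $Q_0\sqsubseteq P$ of mass one with entries in $\mathbb Z[1/d]$. The tables $Z\sqsubseteq P$ of mass zero form a vector space with an integral basis $Z_1,\dots,Z_r$. Write $P=Q_0+\sum_it_iZ_i$ and replace each $t_i$ by a sufficiently close element of $\mathbb Z[1/d]$. The positive entries of $P$ remain positive, and its zero entries remain zero. ∎

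## 3 Transport Boxes and Their Holonomy

**Definition 3.1 (Transport box).** Let $X$ and $Y$ each contain a base input $0$. Choose *gains* $\sigma_{xy}\in\operatorname{Sym}(O)$ with $\sigma_{x0}=\sigma_{0y}=\mathrm{id}$. They generate the *holonomy group* $H$. Let $p$ be an $H$-invariant distribution with full support on $O$. The associated *transport box* is

$$R(a,b\mid x,y)=p(a)\,\mathbf 1[b=\sigma_{xy}(a)].$$

Every compatible model of [1] on $K_{X,Y}$ has this form up to relabelling. Take the spanning tree formed by the edges at the two base inputs, relabel outputs by its transports, and delete the states of probability zero.

The *cyclic box* $C_d$ has inputs $s,t\in\{0,1\}$ and outputs $a,b\in\mathbb Z_d$, with $a$ uniform and $b=a+st$.

**Proposition 3.2 (Two index formulas).** *The index of a transport box is the greatest common divisor of its orbit sizes. The index of an extremal box is the least common denominator of its entries.*

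*Proof.* Let $R$ be a transport box and let $Q\sqsubseteq R$ be a table. The edges at the base inputs force all one-party marginals of $Q$ to equal a single function $w$ on $O$. The remaining edges force $w$ to be $H$-invariant. Conversely, every invariant $w$ defines such a table, of mass $\sum_aw(a)$. The masses of integer tables are therefore the integer combinations of the orbit sizes.

If $P$ is extremal and $Z\sqsubseteq P$ has mass zero, then $P\pm\varepsilon Z$ are boxes for small $\varepsilon$, so $Z=0$. Hence every table $Q\sqsubseteq P$ is a multiple of $P$. ∎

**Theorem 3.3 (Classification).** *Let $R$ be a transport box, let $g$ be the greatest common divisor of its orbit sizes, and let $P$ be any box.*

1. *If $\mathrm{CF}(R)=0$, then $R\to P$ if and only if $\mathrm{CF}(P)=0$.*
2. *If $0<\mathrm{CF}(R)<1$, then $R\to P$ if and only if $\mathrm{CF}(P)<1$.*
3. *If $\mathrm{CF}(R)=1$, then $R\to P$ if and only if $\iota(P)$ divides a power of $g$.*

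The proof is completed in Section 6. By (1.1), case (1) means that $H$ is trivial, and case (3) means that every state is moved by some gain.

We first record how wirings enlarge the holonomy group. On $O^m\times O^n$, a *row move* sends $(u,v)$ to $(u,v')$ by applying to each coordinate of $v$ a gain of $R$ chosen as a function of $u$. Different coordinates may use different gains. A *column move* is defined with the roles of $u$ and $v$ exchanged.

**Lemma 3.4 (Two blocks of copies).** *A transport box $R$ simulates a transport box $R_{m,n}$ on $O^m\times O^n$ whose gains include every row move and every column move. For each row move $\rho$ and column move $\kappa$, some two inputs for Alice and two inputs for Bob have the gain table*

$$\begin{pmatrix}\rho&\mathrm{id}\\ \mathrm{id}&\kappa\end{pmatrix}.$$

*Proof.* Take a block of $m$ copies and a block of $n$ copies. In a *row plan*, a party gives input $0$ to the first block, obtains $u$, and chooses its inputs to the second block as functions of $u$. A *column plan* reverses the blocks. The inputs of $R_{m,n}$ are these plans, and its outputs are the transcripts. The plan that always inputs $0$ is the base input.

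Two row plans produce a row move, and every row move arises in this way. The same holds for columns. When a row plan meets a column plan, each copy receives input $0$ from at least one party, so the gain is the identity. In every case the transcripts have distribution $p^{\otimes(m+n)}$. ∎

**Lemma 3.5 (Even permutations).** *Let $H\le\operatorname{Sym}(O)$. Let $\Gamma\le\operatorname{Sym}(O\times O)$ be generated by the maps that apply an element of $H$ within one row $\{u\}\times O$ or one column $O\times\{v\}$. If $O_1,O_2$ are orbits of size at least two, possibly equal, then $\Gamma$ contains every even permutation supported on $O_1\times O_2$.*

*Proof.* Take $u\ne u'$ in $O_1$ and $v\ne v'$ in $O_2$, and put $z=(u,v)$. Choose a generator $\rho$ acting in row $u$ with $\rho z=(u,v')$. Choose a generator $\kappa$ acting in column $v$ with $\kappa z=(u',v)$.

The only point moved by both is $z$. Hence $\rho$ agrees with the transposition $t=(z\ \ \rho z)$ on the points moved by $\kappa$, and

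$$\rho\kappa\rho^{-1}\kappa^{-1}=t\,\kappa t\kappa^{-1}=(z\ \ \rho z)(\kappa z\ \ \rho z).$$

This is a three-cycle on $\{(u,v),(u,v'),(u',v)\}$. These triples form a connected hypergraph on $O_1\times O_2$. It is standard that three-cycles whose supports form a connected hypergraph generate the alternating group on its vertices. ∎

## 4 Opposite-Order Simulation and Support Closure

Let $K$ be a finite abelian group. The *additive box* of a function $f:X\times Y\to K$ outputs a uniform $a\in K$ and $b=a+f(x,y)$. The following construction is van Dam's [9] when $q=2$.

**Lemma 4.1 (Additive boxes).** *If $K$ is a product of groups $\mathbb Z_q$, then every additive box over $K$ is simulated by the corresponding boxes $C_q$.*

*Proof.* Treat each factor $\mathbb Z_q$ separately, representing the values of $f$ in $\{1,\dots,q\}$. For every pair $(x',y')$, use $f(x',y')$ copies of $C_q$ with inputs $\mathbf 1[x=x']$ and $\mathbf 1[y=y']$. Each party adds all its outputs. ∎

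**Definition 4.2 (Chains).** A *chain* of length $L$ over $K$ consists of $K$-valued functions $f_1,\dots,f_L$ and output maps $A_x,B_y$ on $K^L$. A *run* on inputs $x,y$ is a pair $a,b\in K^L$ satisfying

$$b_\ell-a_\ell=f_\ell(x,y,a_1,\dots,a_{\ell-1},b_{\ell+1},\dots,b_L)\qquad(1\le\ell\le L).\tag{4.1}$$

Each $a$ belongs to exactly one run, found by solving for $b_L,\dots,b_1$ in turn. The chain *produces* the distribution of $(A_x(a),B_y(b))$ for uniform $a$.

A chain is a wiring of $L$ additive boxes. Alice queries them in increasing order, giving box $\ell$ the input $(x,a_1,\dots,a_{\ell-1})$. Bob queries them in decreasing order, giving it $(y,b_{\ell+1},\dots,b_L)$. By (2.1), every run has probability $|K|^{-L}$.

**Theorem 4.3 (Opposite-order simulation).** *Let $d\ge2$, let $K$ be an abelian group of order $d$, and let $P$ be a box such that $dP$ is integral. Then a chain over $K$ produces $P$. Consequently, the boxes $C_q$ for the primes $q\mid d$ together simulate $P$.*

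*Proof.* First represent $P$ by permutations, as in [7]. For each $x$, label the elements of $K$ by Alice's outputs, using output $\alpha$ exactly $dP(\alpha\mid x)$ times. Do the same for Bob and each $y$. The integer matrix $dP(\cdot,\cdot\mid x,y)$ has these multiplicities as its row and column sums. Hence some $\sigma_{xy}\in\operatorname{Sym}(K)$ sends exactly $dP(\alpha,\beta\mid x,y)$ elements labelled $\alpha$ to elements labelled $\beta$, for all $\alpha,\beta$. It suffices to give Alice a uniform element of $K$ and Bob its image under $\sigma_{xy}$.

The permutation $\sigma_{xy}\times\sigma_{xy}$ of $K^2$ is even, being the product of two conjugate permutations. Apply Lemma 3.5 to the translation group of $K$. After inserting identity factors, we obtain

$$\sigma_{xy}\times\sigma_{xy}=\gamma_1\gamma_2\cdots\gamma_L,\qquad \gamma_\ell(c)=c+e_\ell\bigl(\varphi_\ell(x,y,c)\bigr),$$

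with $L\ge2$ independent of $x,y$. Here $e_\ell:K\to K^2$ is the inclusion of the first coordinate for odd $\ell$ and of the second for even $\ell$. The function $\varphi_\ell$ does not depend on the coordinate of $c$ that $\gamma_\ell$ changes.

For $a,b\in K^L$, put

$$\alpha_\ell=\sum_{j\le\ell}e_j(a_j),\qquad \beta_\ell=\sum_{j>\ell}e_j(b_j),\qquad c_\ell=\alpha_\ell+\beta_\ell.$$

Define the chain by

$$b_\ell-a_\ell=\varphi_\ell(x,y,\alpha_{\ell-1}+\beta_\ell).\tag{4.2}$$

This has the form (4.1). The vector $\alpha_{\ell-1}+\beta_\ell=c_\ell-e_\ell(a_\ell)$ differs from $c_\ell$ only in the coordinate that $\varphi_\ell$ ignores. On every run, therefore,

$$c_{\ell-1}=c_\ell+e_\ell(b_\ell-a_\ell)=\gamma_\ell(c_\ell).$$

Since $c_L=\alpha_L$ and $c_0=\beta_0$, it follows that

$$\beta_0=(\sigma_{xy}\times\sigma_{xy})(\alpha_L).$$

Alice knows $\alpha_L$, which is uniform on $K^2$, and Bob knows $\beta_0$. Their first coordinates are the required pair.

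For the last assertion, take $K$ to be a product of groups of prime order and apply Lemma 4.1. ∎

**Proposition 4.4 (Support closure).** *Let $R$ be a transport box with $\mathrm{CF}(R)>0$. If $Q\sqsubseteq P$ are boxes and $R\to Q$, then $R\to P$.*

*Proof.* Let $\bot$ be the box that always gives both parties a new failure symbol. Write $V^\theta=\theta V+(1-\theta)\bot$. We claim that $R\to V^\theta$ for every box $V$ and every $\theta\in[0,1)$.

Some gain $\sigma_{xy}$ has a cycle whose length is divisible by a prime $q$. Restrict $R$ to the inputs $\{0,x\}\times\{0,y\}$. Either both outputs lie on that cycle or neither does, and $p$ is constant on it. By reporting the position on the cycle modulo $q$, or failure outside it, the parties simulate $C_q^{\theta_0}$ for some $\theta_0>0$.

Suppose first that $dV$ is integral, and choose $e\ge1$ with $q^e\ge d$. The box $V^{d/q^e}$ has entries in $q^{-e}\mathbb Z$. By Theorem 4.3, some number $n$ of copies of $C_q$ simulate it. Run this simulation on copies of $C_q^{\theta_0}$, and report failure if any copy fails. The result is $V^{\theta_1}$ with $\theta_1=\theta_0^nd/q^e>0$.

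Repeating a fixed number of times and keeping the first success brings the success probability arbitrarily close to one. Discarding the result according to a shared coin then gives any prescribed $\theta<1$. Every box is a convex combination of rational boxes, because the boxes on given input and output sets form a rational polytope. This proves the claim.

Since $Q\sqsubseteq P$, the table $V=(P-(1-\theta)Q)/\theta$ is a box for $\theta<1$ close enough to one. Simulate $V^\theta$ and $Q$ independently, and use the outputs of $Q$ on failure. The result is $P$. ∎

The holonomy group does matter when the parties are required to use the same order.

**Proposition 4.5 (A common order restricts the holonomy).** *Suppose that a transport box is simulated by PR boxes which both parties always query in the order $1,\dots,n$. Then its holonomy group is a $2$-group.*

*Proof.* Fix a wiring of positive weight. For each $x,y$, induction on $i$ shows that $b_i-a_i$ is a function of $a_1,\dots,a_{i-1}$. Thus $b=\pi_{xy}(a)$, where $\pi_{xy}$ belongs to the group of all such triangular permutations of $\mathbb Z_2^n$. That group has order $N=2^{2^n-1}$.

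Every $a$ has positive probability, so $B_y\pi_{xy}=\sigma_{xy}A_x$. Using $\sigma_{x0}=\sigma_{0y}=\mathrm{id}$, we get

$$A_0\,\pi_{0y}^{-1}\pi_{xy}\pi_{x0}^{-1}\pi_{00}=\sigma_{xy}A_0.$$

Hence each $h\in H$ satisfies $hA_0=A_0\tau$ for some triangular $\tau$, and $h^N$ fixes the image of $A_0$ pointwise. These images cover $O$ as the wiring varies. Therefore $h^N=\mathrm{id}$. ∎

## 5 Index-One Targets from Fixed-Point-Free Holonomy

When $\mathrm{CF}(R)=1$, every state is moved by some gain. However, the parties must choose the gain before they see the state. We handle this with two guessing lemmas. The first is the complete bipartite hat-guessing strategy of Butler, Hajiaghayi, Kleinberg, and Leighton [12].

**Lemma 5.1 (Two-sided guessing).** *For finite nonempty sets $U,V$, there are integers $m,n$ and maps $\phi:U^m\to V^n$ and $\psi:V^n\to U^m$ with the following property. For every $(u,v)\in U^m\times V^n$, either $\phi(u)_j=v_j$ for some $j$, or $\psi(v)_i=u_i$ for some $i$.*

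*Proof.* Take $m=|V|$. Index the $n$ coordinates by all maps $j:U^m\to V$, and put $\phi(u)_j=j(u)$.

Fix $v$, and call $u$ *bad* if $\phi(u)_j\ne v_j$ for all $j$. If there were $m$ bad vectors, some $j$ would map them onto $V$, and one of them would satisfy $j(u)=v_j$. So the bad vectors can be listed as $u^1,\dots,u^r$ with $r<m$. Put $\psi(v)_i=u^i_i$ for $i\le r$, and choose the other coordinates arbitrarily. ∎

**Lemma 5.2 (Joint guessing).** *Let $T$ be a finite set of agents and $S$ a finite nonempty set of colours. For each $q\in S$, let $W_q\subseteq\{0,1\}^T$ be nonempty. Assume that for each $q$ and each $t\in T$, some vector of $W_q$ has $t$-coordinate $1$.*

*Then there are a finite set of positions and, for each agent $t$, an ordering of the positions and a rule with the following properties.*

1. *The rule chooses a bit $z_t(i)$ at position $i$, using only the colours of the positions that precede $i$ in the ordering of $t$.*
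2. *For every colouring $c$ of the positions, some position $i$ satisfies $(z_t(i))_{t\in T}\in W_{c_i}$.*

*Proof.* We use induction on $|T|$. If $T$ is empty, one position suffices. Otherwise fix $t_0\in T$ and put $T'=T\setminus\{t_0\}$. The projections $W'_q$ of the sets $W_q$ to $\{0,1\}^{T'}$ satisfy the hypotheses. Take rules for them on $n'$ positions.

Apply Lemma 5.1 with $U=S$ and $V=S^{n'}$. Use $m$ single positions and $n$ blocks of $n'$ positions. Write $u$ for the colouring of the single positions and $v$ for the colouring of the blocks.

The agents in $T'$ visit the blocks first, following the inductive rules within each block. They then know $v$. At single position $i$, they play their coordinates of a fixed vector of $W_{\psi(v)_i}$ whose $t_0$-coordinate is $1$.

Agent $t_0$ visits the single positions first and plays $1$ at each. It then knows $u$. In block $j$, it computes what the other agents would play if that block had colouring $\phi(u)_j$. By induction, at some position of the block their bits would lie in $W'_q$, where $q$ is the supposed colour of that position. There $t_0$ plays a bit that completes their vector to an element of $W_q$. Elsewhere in the block it plays $0$.

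If $\psi(v)_i=u_i$, then single position $i$ satisfies (2). If $\phi(u)_j=v_j$, then a position of block $j$ does. By Lemma 5.1, one of these events occurs. ∎

Let $S$ be a finite nonempty set of primes, and let $f_q:X\times Y\to\mathbb Z_q$ be given for each $q\in S$. A *mixed additive box* for $(f_q)_{q\in S}$ is any box whose possible outputs on inputs $x,y$ all have the form

$$\bigl((q,a),(q,b)\bigr),\qquad q\in S,\quad a,b\in\mathbb Z_q,\quad b-a=f_q(x,y).$$

Both parties learn the modulus $q$, but they cannot choose it.

**Lemma 5.3 (One mixed product).** *If $R$ is a transport box with $\mathrm{CF}(R)=1$, then for some $S$ it simulates a mixed additive box for $f_q(s,t)=st$ on $\{0,1\}^2$.*

*Proof.* Apply Lemma 5.1 with $U=V=O$. Let $\rho$ be a row move that applies to $v_j$ a gain moving the state $\phi(u)_j$. Let $\kappa$ be a column move that applies to $u_i$ a gain moving $\psi(v)_i$. No point is fixed by both. Since $\kappa$ changes only $u$ and $\rho$ changes only $v$, the product $h=\rho\kappa$ has no fixed point.

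Take the two-input gain table of Lemma 3.4, with inputs named $s,t\in\{0,1\}$. Let Alice apply $\rho$ to her output when $s=0$, and let Bob apply $\rho$ to his when $t=1$. The new outputs satisfy $b=h^{st}(a)$.

For each cycle of $h$, choose a starting point and a prime $q$ dividing its length. Each party reports the prime of its cycle and its position on the cycle modulo that prime. ∎

**Lemma 5.4 (Arbitrary mixed functions).** *A mixed additive box for $st$ with prime set $S$ simulates some mixed additive box for any given family $(f_q:X\times Y\to\mathbb Z_q)_{q\in S}$.*

*Proof.* Take the agents to be $T=X\sqcup Y$ and the colours to be $S$. Consider a tuple $(M_q)_{q\in S}$ of nonzero matrices $M_q\in\mathbb Z_q^{X\times Y}$, and define

$$W_q=\Bigl\{z\in\{0,1\}^T:\ \sum_{x,y}M_q(x,y)z_xz_y\ne0\text{ in }\mathbb Z_q\Bigr\}.$$

These sets satisfy the hypotheses of Lemma 5.2. Indeed, choose $x',y'$ with $M_q(x',y')\ne0$, and let $x\in X$. If $M_q(x,y')\ne0$, the indicator of $\{x,y'\}$ lies in $W_q$. Otherwise the indicator of $\{x,x',y'\}$ does. The argument for an agent in $Y$ is symmetric.

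For each of the finitely many tuples $(M_q)$, take a separate batch of copies of the given box, one for each position in Lemma 5.2. The colour of a copy is the modulus it outputs. On input $x$, Alice queries each batch in the order of agent $x$ and inputs that agent's bits. On input $y$, Bob acts as agent $y$.

At the end both parties know the same colouring $c$. Each can therefore compute the bits of all agents, and hence the matrices

$$E_i(x',y')=z_{x'}(i)\,z_{y'}(i).$$

Their outputs at copy $i$ satisfy $b_i-a_i=E_i(x,y)$ modulo $c_i$.

For some $q$, the matrices $E_i$ with $c_i=q$ span $\mathbb Z_q^{X\times Y}$. Otherwise we could choose, for every $q$, a nonzero $M_q$ orthogonal to all of them. The batch belonging to this tuple would contradict Lemma 5.2(2).

Both parties take the least such $q$. By a rule agreed in advance, they choose coefficients with $f_q=\sum_{i:c_i=q}\lambda_iE_i$. They output $(q,\sum\lambda_ia_i)$ and $(q,\sum\lambda_ib_i)$. ∎

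**Theorem 5.5 (Index-one targets).** *If $R$ is a transport box with $\mathrm{CF}(R)=1$ and $P$ is a box with $\iota(P)=1$, then $R\to P$.*

*Proof.* Let $S$ be given by Lemma 5.3. For each $q\in S$, Lemma 2.4 and Theorem 4.3 give a chain over some group $\mathbb Z_q^e$ all of whose runs have outputs in the support of $P$. Splitting each step into its coordinates gives such a chain over $\mathbb Z_q$. By adding idle steps, we may assume that these chains have a common length $L$. Denote their step functions by $f^q_\ell$.

Use $|S|L$ mixed additive boxes supplied by Lemma 5.4. Alice queries them in increasing order and Bob in decreasing order. Each party's input to a box consists of its original input and all outputs it has received so far.

At box $k$, define the function for modulus $q$ as follows. Suppose that Alice's history contains exactly $\ell-1$ outputs with modulus $q$, where $\ell\le L$, and that Bob's history contains at least $L-\ell$. Evaluate $f^q_\ell$ on $x$, $y$, those $\ell-1$ values of Alice, and the $L-\ell$ such values of Bob with the smallest box numbers. Both lists are ordered by box number. In all other cases use the value $0$.

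At the end both parties know the same sequence of moduli. Let $q$ be the least prime that occurs at least $L$ times, and let $k_1<\dots<k_L$ be its first $L$ occurrences. At box $k_\ell$, the function just defined uses Alice's values at $k_1,\dots,k_{\ell-1}$ and Bob's at $k_{\ell+1},\dots,k_L$. Thus the values at these $L$ boxes form a run of the chain for $q$.

The parties apply the output maps of that chain. This simulates a box $Q\sqsubseteq P$, and Proposition 4.4 gives $R\to P$. ∎

## 6 Orbit Sizes and the Classification

An index-one box can turn a product of many gains into a single gain.

**Lemma 6.1 (Selecting a holonomy element).** *Let $R'$ be a transport box with holonomy group $H'$ and $\mathrm{CF}(R')=1$. For every $h\in H'$, it simulates the two-input transport box with the same root distribution and with $b=h^{st}(a)$.*

*Proof.* Let $\sigma_{xy}$ be the gains of $R'$. Define a box $Q$ with inputs $s,t\in\{0,1\}$. It gives Alice $(x,\eta)\in X\times H'$ and Bob $(y,\zeta)\in Y\times H'$, uniformly subject to

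$$\zeta\,\sigma_{xy}=h^{st}\eta.$$

Both marginals are uniform, so $Q$ is no-signalling.

For each $s,t$, the bipartite graph of possible output pairs is connected. To see this, relabel $\zeta$ so that we may assume $st=0$. The edges at the base inputs connect all vertices that have the same group element. The other edges join $\eta$ to $\eta\sigma_{xy}^{-1}$, and the gains generate $H'$.

Fix one output for Alice and one for Bob. In each of the four graphs, choose a path between them and give its edges the weights $1,-1,\dots,1$. In all four cases, the marginals are the unit masses at the two fixed outputs. This defines an integer table of mass one supported inside $Q$. Hence $\iota(Q)=1$, and $R'\to Q$ by Theorem 5.5.

The parties query $Q$ and give the resulting inputs $x,y$ to one further copy of $R'$. If it returns $a,b$, they output $\eta(a)$ and $\zeta(b)$. Then $\zeta(b)=\zeta\sigma_{xy}(a)=h^{st}\eta(a)$. By invariance, $\eta(a)$ has the root distribution. ∎

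**Proposition 6.2 (Extracting a cyclic box).** *If all orbit sizes of a transport box $R$ are divisible by $g\ge2$, then $R\to C_g$.*

*Proof.* Let $H'$ be the holonomy group of the box $R_{1,1}$ from Lemma 3.4. It contains the action of each gain of $R$ on a single row or column, so it contains the group $\Gamma$ of Lemma 3.5.

For each ordered pair of orbits $O_1,O_2$, partition $O_1\times O_2$ into cycles of length $g$. Their number $|O_1||O_2|/g$ is a multiple of $g$. Since $g(g-1)$ is even, their product is an even permutation. Lemma 3.5 therefore gives an element $h\in H'$ all of whose cycles on $O\times O$ have length $g$.

In particular $\mathrm{CF}(R_{1,1})=1$. Apply Lemma 6.1 to $h$, and let each party report its position on its cycle. The root distribution is constant on each cycle, so the result is $C_g$. ∎

*Proof of Theorem 3.3.* Necessity in all three cases follows from Propositions 2.3 and 3.2. We prove sufficiency.

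In case (1), shared randomness produces $P$.

In case (2), there is a deterministic box $Q\sqsubseteq P$. It needs no resource, so Proposition 4.4 gives $R\to P$.

In case (3) with $g=1$, apply Theorem 5.5. If $g\ge2$, Proposition 6.2 gives $C_g$, and reducing its outputs gives $C_q$ for each prime $q\mid g$. Lemma 2.4 supplies a box $Q\sqsubseteq P$ with $g^eQ$ integral. Theorem 4.3 gives $R\to Q$, and Proposition 4.4 gives $R\to P$. ∎

**Corollary 6.3 (The exact reach of the PR box).** *Finitely many PR boxes simulate a box $P$ if and only if $\iota(P)\in\{1,2,4,\dots\}$. This holds whenever $\mathrm{CF}(P)<1$. For an extremal box, it holds if and only if all entries are dyadic rationals.*

*Proof.* Apply Theorem 3.3(3) with $g=2$, together with Proposition 3.2. A deterministic box $Q\sqsubseteq P$ shows that $\iota(P)=1$. ∎

**Corollary 6.4 (An exactly universal family).** *Every box $P$ is simulated by finitely many cyclic boxes of prime modulus.*

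*Proof.* Put $d=\max\{2,\iota(P)\}$. Theorem 4.3 builds $C_d$ from cyclic boxes of prime modulus, and Theorem 3.3 gives $C_d\to P$. ∎

By Proposition 2.3(3), no prime can be omitted from this family.

**Corollary 6.5 (Equivalence classes).** *All transport boxes with $0<\mathrm{CF}<1$ simulate one another. Two transport boxes with $\mathrm{CF}=1$ simulate one another if and only if the greatest common divisors of their orbit sizes have the same prime factors.*

*Proof.* Combine Theorem 3.3 with Proposition 3.2. ∎

**Corollary 6.6 (Deciding exact simulation).** *Given explicit tables for a transport box $R$ with $\mathrm{CF}(R)=1$ and for the support of a box $P$, one can decide in polynomial time whether $R\to P$.*

*Proof.* The integer tables $Q\sqsubseteq P$ form the integer kernel of a polynomial-size matrix with entries in $\{0,\pm1\}$. A lattice basis can be computed in polynomial time by Hermite normal form [13]. The greatest common divisor of the masses of the basis vectors is $\iota(P)$. A graph search finds the orbits of $R$ and hence $g$. ∎

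## 7 Discussion, Scope, and Open Problems

The classification concerns two parties, finite alphabets, and a number of copies fixed before the inputs are received. That number may depend on the probabilities of the target as well as on its support. The guessing constructions use very many copies, and no efficient bound is claimed.

The index can exceed one for quantum boxes. Consider the game of an unsolvable linear system $M\xi=c$ over $\mathbb Z_q$, with $q$ prime. Alice receives an equation and returns values satisfying it. Bob receives a variable and returns a value, which must agree with Alice's if the variable occurs in her equation. Suppose that an integer table $Q$ of mass $N$ is supported on winning outputs. Then Bob's marginals define a vector $\xi_j=\sum_b b\,Q(b\mid j)$ satisfying $M\xi=Nc$, which forces $q\mid N$.

Such games with perfect finite-dimensional quantum strategies exist for every odd prime [14]. By Proposition 2.3, no finite number of PR boxes reproduces those quantum correlations exactly.

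For $q=2$, the same calculation shows that Theorem 3.3 does not extend to arbitrary resources with $\iota(R)$ in place of $g$. The quantum magic-square box has $\mathrm{CF}=1$ and even index. It cannot simulate the PR box, because wirings of quantum boxes are quantum. This example leaves open the case of extremal resources.

**Open Problem 7.1 (Extremal resources).** If $R$ is a nonlocal extremal box and $\iota(P)$ divides a power of $\iota(R)$, must $R$ simulate $P$ exactly?

**Open Problem 7.2 (Number of copies).** Can Proposition 6.2 be achieved with a number of copies polynomial in the size of the gain table?

## 8 Conclusion

For a permutation gain graph on a complete bipartite graph, the fixed set of the holonomy group separates three regimes of exact simulation. When the fixed set is empty, the only further invariant is the set of primes dividing every orbit size:

$$R\to P\quad\Longleftrightarrow\quad\text{every prime dividing }\iota(P)\text{ divides every orbit size of }R.$$

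For these resources, the denominator obstruction, applied to the support of the target, is therefore the only obstruction. This includes the PR box and all mod-$d$ boxes.

## Appendix A: Concrete Examples

The smallest nontrivial instance of (4.2) uses two PR boxes and is a protocol of the kind studied in [8]. Alice inputs $s$ to the first box and then $sa_1$ to the second. Bob inputs $t$ to the second box and then $tb_2$ to the first. Their outputs satisfy

$$b_1=a_1+st\,b_2,\qquad b_2=a_2+st\,a_1\pmod 2.$$

The transcripts agree when $st=0$. When $st=1$, they satisfy $(b_1,b_2)=(a_2,a_1+a_2)$. This map fixes $(0,0)$ and cycles the other three states. By Proposition 4.5, no number of PR boxes used in a common fixed order produces this box.

The table applies Theorem 3.3 to several holonomy actions with uniform root distribution.

| Holonomy action | Orbit sizes | $\mathrm{CF}(R)$ | Boxes $P$ simulated exactly |
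|---|---|---|---|
| Trivial group | all $1$ | $0$ | $\mathrm{CF}(P)=0$ |
| $\langle(1\,2\,3)\rangle$ on eight states | $3,1,1,1,1,1$ | $3/8$ | $\mathrm{CF}(P)<1$ |
| $\langle(1\,2\,3)(4\,5\,6\,7\,8)\rangle$ | $3,5$ | $1$ | $\iota(P)=1$ |
| $\mathbb Z_2$ on two states | $2$ | $1$ | $\iota(P)=2^i$ |
| $\operatorname{Sym}(8)$ on eight states | $8$ | $1$ | $\iota(P)=2^i$ |
| $\operatorname{Alt}(5)$ on five states | $5$ | $1$ | $\iota(P)=5^i$ |
| $\operatorname{Alt}(5)$, transitive on six states | $6$ | $1$ | $\iota(P)=2^i3^j$ |
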